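# A Short Proof That Explaining Neural Network Decisions Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier decision can be explained by a set of input features that preserves the score when all other features are replaced by noise. Macdonald et al. (2020) showed that, for ReLU networks with $d$ inputs and uniform noise, approximating the smallest such set within a factor $d^{1-\alpha}$ is NP-hard. We prove this by one direct reduction from SUBSET-SUM. The network is given by a single formula with $d+6$ hidden neurons, and its analysis is one union bound. Its relevant sets are exactly the solutions of the SUBSET-SUM instance and the set of all features. No Boolean circuits and no earlier inapproximability results are needed.

## 1. Introduction

Many explanation methods for neural networks try to single out the input features responsible for a prediction. In the rate-distortion framework of Macdonald et al. (2019; 2020), a set of features is relevant if keeping it and randomising the rest changes the score only slightly on average. The set of all features always qualifies, which raises a question.

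> *Q:* If a small relevant set exists, can we efficiently find any relevant set besides the full one?

The main theorem of Macdonald et al. (2020) excludes every approximation factor $d^{1-\alpha}$, unless $\mathsf P=\mathsf{NP}$. Its proof transfers a theorem of Wäldchen et al. (2019) from Boolean circuits to continuous inputs. Shorter accounts of the Boolean argument appear in (Macdonald et al., 2019) and (Kozachinskiy, 2023), but these do not remove the need for the transfer. Bassan et al. (2025b) obtain the same factor for related notions of explanation, drawing on the Boolean result and on the inapproximability of MAX-CLIQUE. Bassan et al. (2026) prove inapproximability for empirical noise distributions.

We instead answer *Q* directly in the continuous setting, and the theorem follows at once.

> For an explicit small network, finding a relevant set other than the full one is the same as solving a SUBSET-SUM instance.

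The only outside fact in the proof is that SUBSET-SUM is NP-complete.

**Notation** We write $[d]=\{1,\dots,d\}$, and $\mathbf 0_d$ and $\mathbf 1_d$ for the vectors of $d$ zeros and $d$ ones. The symbol $\mathcal U([0,1]^d)$ stands for the uniform distribution on the cube. Given $a_1,\dots,a_d$ and $S\subseteq[d]$, we abbreviate $a(S)=\sum_{i\in S}a_i$.

## 2. From Rate-Distortion to Subset Sums

Consider a classifier $\Phi\colon[0,1]^d\to[0,1]$, a signal $\mathbf x\in[0,1]^d$, and a distribution $\mathcal V$ on $[0,1]^d$. For $S\subseteq[d]$, draw a vector from $\mathcal V$ and overwrite its components in $S$ by those of $\mathbf x$. Call the distribution of the result $\mathcal V_S$. The *distortion* and the *rate-distortion function* are

$$
D(S)=\tfrac12\,\mathbb E_{\mathbf y\sim\mathcal V_S}\big[(\Phi(\mathbf x)-\Phi(\mathbf y))^2\big],
\qquad
R(\epsilon)=\min\{|S| : S\subseteq[d],\ D(S)\le\epsilon\}.
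$$

The existing hardness proof for $R$ has four stages. The first two are due to Wäldchen et al. (2019) and the last two to Macdonald et al. (2020).

1. Each variable of a SAT formula is replaced by a conjunction of many fresh bits, which is unlikely to be true under random completion. The result is joined by a disjunction to one further, very long conjunction.
2. This yields inapproximability of a Boolean relevance problem with a probability gap.
3. The circuit is simulated by a ReLU network.
4. Steep ramps centred at $\frac12$ turn uniform noise into almost fair bits, and the continuous and binary distortions are compared.

Stage 4 produces fair bits only for stage 1 to make them strongly biased. We avoid this detour by moving the ramp to the end of the interval. For $\mathbf x=\mathbf 0_d$ and large $M$, the value $\max\{0,1-My_i\}$ is $1$ if $i\in S$ and very probably $0$ otherwise. One layer therefore reads off the set $S$, and the weighted sum entering the next layer is already a subset sum $a(S)$. Nothing remains to be simulated.

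We keep two ideas of Wäldchen et al. (2019): a witness is encoded in the choice of fixed features, and padding makes the fallback explanation large. Subset sums have been used before to prove hardness of other explanation queries, for perceptrons and their ensembles (Bassan et al., 2024; 2025a).

## 3. Computational Complexity

### 3.1. ReLU Networks

A ReLU network is a composition of affine maps with the activation $\varrho(t)=\max\{0,t\}$ applied component-wise between them. It is specified by its weights and biases. As usual, all numbers given to an algorithm are rational and written in binary. We will use the hat function

$$
\Lambda(t)=\max\{0,1-|t|\}=\varrho(t+1)-2\varrho(t)+\varrho(t-1),
$$

which takes three neurons.

### 3.2. Inapproximability of the Rate-Distortion Function

An algorithm has *approximation factor* $c$ if, given any ReLU network $\Phi\colon[0,1]^d\to[0,1]$, signal $\mathbf x$, and $\epsilon\in(0,1]$, it returns a set $S$ with $D(S)\le\epsilon$ and $|S|\le cR(\epsilon)$. The first assertion below is Theorem 4.1 of Macdonald et al. (2020).

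**Theorem 3.1.** *Suppose $\mathsf P\ne\mathsf{NP}$, and let $\mathcal V=\mathcal U([0,1]^d)$ and $\alpha\in(0,1]$. No polynomial time algorithm approximates $R(\epsilon)$ with factor $d^{1-\alpha}$. This remains true for networks with two hidden layers and any fixed $\epsilon\in(0,\frac12)$.*

We reduce from the following NP-complete problem (Karp, 1972; Garey & Johnson, 1979).

**Definition 3.2** (SUBSET-SUM)**.**

GIVEN: Positive integers $a_1,\dots,a_m$ and $b$, where $m\ge2$.

DECIDE: Is there a *solution*, that is, a set $S\subseteq[m]$ with $a(S)=b$?

The plan is to build a network that accepts just two sums, the target and the total. Appending many unusable items then makes the full set much larger than any solution.

Fix $\epsilon\in(0,\frac12)$ and a positive integer $K$ with

$$
\frac1K\le 2\epsilon<1-\frac1K, \tag{1}
$$

for example $\epsilon=\frac14$ and $K=3$. For positive integers $a_1,\dots,a_d$ and $b$ with total $A=a([d])>b$, set $\mathbf x=\mathbf 0_d$ and

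$$
\Phi(\mathbf y)=h\Big(\sum_{i=1}^d a_i\,\varrho(1-Kd\,y_i)\Big),
\qquad
h(t)=\Lambda(t-b)+\Lambda(t-A). \tag{2}
$$

The function $h$ is $1$ at $b$ and $A$, is $0$ at all other integers, and is affine between consecutive integers. Hence $\Phi$ takes values in $[0,1]$. It is a ReLU network with hidden layers of $d$ and $6$ neurons, and $\Phi(\mathbf x)=h(A)=1$.

**Lemma 3.3.** *For this network and signal, $D(S)\le\epsilon$ if and only if $a(S)=b$ or $S=[d]$.*

*Proof.* Let $\mathbf y\sim\mathcal V_S$. For $i\in S$, the neuron $\varrho(1-Kd\,y_i)$ equals $1$. For $i\notin S$, it equals $0$ unless $y_i<\frac1{Kd}$, which has probability $\frac1{Kd}$. By the union bound, $\Phi(\mathbf y)=h(a(S))$ with probability at least $1-\frac1K$. Since $(1-\Phi(\mathbf y))^2$ always lies in $[0,1]$, we get

$$
2D(S)\le\frac1K\quad\text{if } a(S)\in\{b,A\},
\qquad
2D(S)\ge1-\frac1K\quad\text{otherwise.}
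$$

The claim follows from (1), because $a(S)=A$ only for $S=[d]$. □

*Proof of Theorem 3.1.* Fix an integer $q>1/\alpha$. Given a SUBSET-SUM instance $a_1,\dots,a_m,b$, put $d=m^q$, so that $m<d^{\alpha}\le d$. Append the items $a_{m+1}=\dots=a_d=b+1$. They are too large to occur in a solution, and they ensure $A>b$. Construct the network (2), which takes polynomial time, and let $S$ be the output of an algorithm with factor $d^{1-\alpha}$ on $(\Phi,\mathbf 0_d,\epsilon)$.

If the instance has no solution, Lemma 3.3 forces $S=[d]$. If it has a solution, Lemma 3.3 gives $R(\epsilon)\le m$, so $|S|\le d^{1-\alpha}m<d$. Testing whether $|S|<d$ thus decides SUBSET-SUM, and the algorithm cannot run in polynomial time unless $\mathsf P=\mathsf{NP}$. □

The empty set is never relevant in these instances, so the proof shows that it is NP-hard to distinguish

$$
1\le R(\epsilon)<d^\alpha \qquad\text{from}\qquad R(\epsilon)=d.
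$$

The theorem therefore also covers algorithms that only estimate the number $R(\epsilon)$. Nor does it help to let the returned set have distortion up to a larger constant $\epsilon'<\frac12$, since $K$ can be chosen to satisfy (1) for both $\epsilon$ and $\epsilon'$. The bound $\frac12$ cannot be raised, because $D(\emptyset)\le\frac12$ for every classifier. The supplementary material, which is not needed for Theorem 3.1, adapts the proof to small weights and to other distributions and distances.

## 4. Conclusion

Under continuous noise, one ReLU neuron can tell with high probability whether its input was kept or randomised. A network can thus check whether the kept features solve a SUBSET-SUM instance, and padding turns this into the inapproximability of the rate-distortion function. The argument makes the continuous theorem independent of the Boolean theorem of Wäldchen et al. (2019). It does not reprove the latter, since a single fair bit does not reveal whether it was resampled.

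## References

Bassan, S., Amir, G., and Katz, G. Local vs. global interpretability: A computational complexity perspective. arXiv:2406.02981, 2024.

Bassan, S., Amir, G., Zehavi, M., and Katz, G. What makes an ensemble (un) interpretable? arXiv:2506.08216, 2025a.

Bassan, S., Eliav, R., and Gur, S. Explain yourself, briefly! Self-explaining neural networks with concise sufficient reasons. In *International Conference on Learning Representations*, 2025b. arXiv:2502.03391.

Bassan, S., Huang, X., and Katz, G. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.

Garey, M. R. and Johnson, D. S. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press, 1972.

Kozachinskiy, A. Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781, 2023.

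Macdonald, J., Wäldchen, S., Hauch, S., and Kutyniok, G. A rate-distortion framework for explaining neural network decisions. arXiv:1905.11092, 2019.

Macdonald, J., Wäldchen, S., Hauch, S., and Kutyniok, G. Explaining neural network decisions is hard. In *XXAI Workshop, 37th International Conference on Machine Learning*, 2020.

Wäldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G. The computational complexity of understanding network decisions. arXiv:1905.09163, 2019. Journal version: The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 70:351–387, 2021.

# Supplementary Material

## A. Networks with Small Weights

SUBSET-SUM is hard only for large numbers, but the hardness of explanation does not depend on large weights. To see this, run the same proof with vectors. The NP-complete EXACT-COVER problem (Karp, 1972) asks whether some subfamily of given non-zero vectors $a_1,\dots,a_m\in\{0,1\}^r$ sums to $b=\mathbf 1_r$. Pad with $a_{m+1}=\dots=a_d=2\cdot\mathbf 1_r$, and in (2) use

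$$
\Lambda(\mathbf t)=\varrho(1-\|\mathbf t\|_1),
\qquad
\|\mathbf t\|_1=\sum_{j=1}^r\big(\varrho(t_j)+\varrho(-t_j)\big).
$$

As before, no solution uses the padding, $A\neq b$, and $a(S)=A$ only for $S=[d]$. The function $h$ is $1$ at $b$ and $A$ and is $0$ at all other points of $\mathbb Z^r$. It takes values in $[0,1]$, because each summand does and, where both are positive,

$$
h(\mathbf t)=2-\|\mathbf t-b\|_1-\|\mathbf t-A\|_1\le2-\|A-b\|_1\le1.
$$

The rest of the argument is unchanged. The network now has three hidden layers, and all weights and biases are integers of absolute value at most $Kd$. The inapproximability therefore persists when they are written in unary.

## B. Other Distributions and Distances

Macdonald et al. (2020) remark that their theorem extends to products of distributions without point masses and to other distance functions. The present proof extends in these directions too.

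### B.1. Non-Uniform Noise

Take any signal $\mathbf x$ and replace $\varrho(1-Kd\,y_i)$ in (2) by $\Lambda(M(y_i-x_i))$. The proof of Lemma 3.3 applies whenever

$$
\mathbb P_{\mathbf n\sim\mathcal V}\Big[\,|n_i-x_i|<\frac1M\Big]\le\frac1{Kd}
\qquad\text{for all } i\in[d].
$$

Such an $M$ exists if the marginals of $\mathcal V$ have no point masses, and hardness follows provided that suitable $\mathbf x$ and $M$ can be computed in time polynomial in $d$. For example, if the marginal densities are bounded by an integer constant $C$, then $M=2CKd$ works for every signal. The union bound does not require the components of the noise to be independent.

### B.2. General Distance Functions

Replace $\frac12(s-t)^2$ by a measurable function $\operatorname{dist}\colon[0,1]^2\to[0,B]$ with $\operatorname{dist}(1,1)=0$ and $\Delta=\operatorname{dist}(1,0)>0$. The two bounds in the proof of Lemma 3.3 become $D(S)\le B/K$ and $D(S)\ge(1-1/K)\Delta$. For any fixed $\epsilon\in(0,\Delta)$, a sufficiently large constant $K$ places them on opposite sides of $\epsilon$, and the theorem follows as before.
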